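# Worst-Node Network Scaling of the Projected Distributed Nesterov-like Gradient Algorithm

Claude

*Autonomous unpublished manuscript*

***Abstract*— The projected distributed Nesterov-like gradient algorithm of Jakovetić, Moura, and Xavier minimizes a sum of $N$ smooth convex costs over a compact convex set. On a bounded-degree expander, their analysis shows that every node reaches and keeps normalized accuracy $\epsilon$ after $O(\sqrt{N\log N}/\epsilon)$ iterations. We show that the exponent $1/2$ cannot be lowered uniformly over expanders. For every $\delta>0$, we construct bounded-degree expanders on which this guarantee requires $\Omega(N^{1/2-\delta}/\epsilon)$ iterations, for all $\epsilon$ below a constant that depends only on $\delta$. The bound holds for every averaging weight allowed in their analysis and for all step sizes $\alpha/k^p$ with $0\le p\le1$. It uses linear costs, a common starting point, and a polytope of dimension at most four, chosen according to the tuning. Conversely, on every family of bounded-degree expanders, $O(N^{1/2-\delta'}/\epsilon)$ iterations suffice for some $\delta'>0$. Without momentum, $O(\log N/\epsilon^2)$ iterations suffice on the same graphs. Thus, at a fixed small accuracy, momentum can raise the worst-node convergence time from logarithmic to polynomial in $N$.**

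## I. INTRODUCTION

Jakovetić, Moura, and Xavier [1] adapted Nesterov's gradient method [2] to networks in which $N$ nodes minimize the sum of their private costs over a common constraint set. Their algorithm adds momentum to the projected distributed gradient method [3], and it lowers the convergence time from $O(1/\epsilon^2)$ to $O(1/\epsilon)$. The guarantee covers the current estimate of every node, at every later iteration.

The constant in this guarantee is large. With the optimality gap normalized by $N$, Theorem 1 of [1] and the remark after it give a time of order
$$\sqrt{N\cdot\mathrm{Diam}\cdot\lambda_N}\,/\,\epsilon ,$$
where $\mathrm{Diam}$ is the diameter and $\lambda_N$ is the largest Laplacian eigenvalue. The factor $\sqrt N$ remains on expanders, where distributed dual averaging depends only polylogarithmically on $N$ [4]. It enters when the deviation of one node is bounded by the disagreement of the whole network, so one might expect a finer analysis to remove it.

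In this paper, we show that almost all of this factor is real. For every $\delta>0$, there are bounded-degree expanders on which the algorithm needs $\Omega(N^{1/2-\delta}/\epsilon)$ iterations for small $\epsilon$. This holds for a class of tunings that includes the constant and diminishing step sizes of [1]. We also improve the upper bound of [1] by a positive power of $N$ on every family of bounded-degree expanders. Hence the supremum of the exponent of $N$ over such families is exactly $1/2$, and no family attains it.

The mechanism is as follows. Near iteration $k$, the estimates can travel together at a speed of order $1/k$. Repeated contact with the boundary of the constraint set turns part of this motion into disagreement between nodes. Under momentum, disagreement spreads as a wave. On a graph that narrows slowly, the wave concentrates on a bounded number of nodes and grows by nearly $\sqrt N$. The main difficulty is that the convex set that launches the wave also clips it, so the concentration must be proved for a nonlinear recursion.

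We now comment on related work. For unconstrained problems, [5] proves a per-node bound whose leading term, of order $(\log k)/k$, involves the spectral gap but not $N$. Our result shows that such a bound fails in the presence of a constraint. Reference [6] obtains the time $O(1/(\epsilon\sqrt\gamma))$, with $\gamma$ the spectral gap, for an accelerated penalty method. Its criteria are the cost at the network average and the mean-square disagreement. The general lower bounds of [7] depend on the network through its diameter or spectral gap, and so give at most a logarithmic factor on expanders. Other algorithms have a better dependence on $\epsilon$ for smooth unconstrained problems [5]–[8]; our lower bound does not concern them. Closest to our question, Colla and Hendrickx [9] compute worst-case bounds for the EXTRA algorithm over a spectral class of averaging matrices. They observe numerically that the worst-agent bound grows with $N$, while the averaged bound does not. We know of no earlier lower bound, polynomial in $N$ on expanders, for the algorithm of [1].

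Our proof borrows several ideas. Attia and Koren [10] showed that periodic resets amplify perturbations of Nesterov's method, and Lemma 3 adapts this to a network. The wave interpretation of accelerated averaging is developed in [11]. Building a convex set from prescribed projections follows the interpolation approach of [12]. Exponentially weighted energy estimates are classical; see, e.g., [13].

Section II gives the model and the algorithm. Section III states the theorem and proves the upper bounds. Section IV constructs the worst-case example, and Section V concludes.

Throughout, $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_\infty$ is the maximum norm or its induced matrix norm, and $\mathbf 1$ is the all-ones vector. Maxima and inequalities between vectors are entrywise. We put $\beta_0=0$ and $\beta_t=(t-1)/(t+2)$ for $t\ge1$. For any sequence $a(t)$, we write
$$\Delta a(t)=a(t)-a(t-1),\qquad \hat a(t)=a(t)+\beta_t\,\Delta a(t).$$

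## II. THE DISTRIBUTED NESTEROV-LIKE GRADIENT ALGORITHM

### A. Optimization and network models

**Optimization model.** The nodes minimize $f=\sum_{i=1}^Nf_i$ over $\mathcal Y\subset\mathbb R^d$. Let $f^\star$ be the optimal value, and let
$$\operatorname{gap}(y)=\bigl(f(y)-f^\star\bigr)/N .$$
We use the assumptions of [1, Theorem 1(b)], with all constants set to one.

*Assumption 1:* The set $\mathcal Y$ is a nonempty closed convex subset of the unit ball. Each $f_i$ is convex and coercive, is $1$-Lipschitz on $\mathcal Y$, and has a $1$-Lipschitz gradient on $\mathbb R^d$.

An *instance* consists of such a set and such costs, in any dimension, together with starting points $x_i(0)\in\mathcal Y$.

**Communication model.** The graph has $N\ge4$ nodes and Laplacian $\mathcal L$, with eigenvalues $0=\lambda_1\le\dots\le\lambda_N$.

*Assumption 2:* The graph is static, simple, undirected, and connected.

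We call the graph an *$(\ell,\lambda)$-expander* if all degrees are at most $\ell$ and $\lambda_2\ge\lambda$.

### B. The algorithm

With $W=I-w\mathcal L$, the algorithm of [1] is
$$x_i(k)=P_{\mathcal Y}\Bigl\{\sum_jW_{ij}\,\hat x_j(k-1)-\alpha_k\nabla f_i\bigl(\hat x_i(k-1)\bigr)\Bigr\},\qquad k\ge1, \tag{1}$$
where $P_{\mathcal Y}$ is the Euclidean projection. We call a tuning *admissible* if
$$0<w\le1/\lambda_N,\qquad \alpha_k>0\text{ is nonincreasing},\qquad k\alpha_k\text{ is nondecreasing}.$$
This includes every tuning analyzed in [1], and all step sizes $\alpha/k^p$ with $\alpha>0$ and $0\le p\le1$. Since $\lambda_N$ is at least the largest degree, $W$ is doubly stochastic.

Following [1], the *convergence time* $K(\epsilon)$ is the least $k_0\ge1$ for which some admissible tuning ensures
$$\operatorname{gap}(x_i(k))\le\epsilon\quad\text{for all instances, all nodes }i,\text{ and all }k\ge k_0 .$$
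The tuning may depend on the graph and on $\epsilon$.

### C. The clone problem

For the upper bounds, we take $w=1/(2\lambda_N)$ and a constant step size $\alpha\le1/2$, and we put $\gamma=w\lambda_2$. As observed in [1], iteration (1) is then Nesterov's method with unit step for the clone function
$$\Psi(x)=\alpha\sum_if_i(x_i)+\frac w2\,x^\top(\mathcal L\otimes I_d)\,x$$
over $\mathcal Y^N$. This function has a $1$-Lipschitz gradient, and its minimum satisfies $\Psi^\star\le\alpha f^\star$.

We recall two standard inequalities; see, e.g., [14]. Let $\Phi$ have a $1$-Lipschitz gradient and be strongly convex with modulus $\gamma'\ge0$. Let $x^+$ be the projection of $y-\nabla\Phi(y)$ onto a closed convex set. Then, for all $x'$ in that set,
$$\Phi(x^+)\le\Phi(x')+\tfrac{1-\gamma'}2\|y-x'\|^2-\tfrac12\|x^+-x'\|^2. \tag{2}$$
Let $x^\star$ minimize $\Psi$ over $\mathcal Y^N$. Applying (2) with $x'=\frac{k-1}{k+1}x(k-1)+\frac2{k+1}x^\star$ and telescoping gives
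$$\tfrac{(k+1)^2}4\bigl(\Psi(x(k))-\Psi^\star\bigr)+\tfrac12\bigl\|x(k-1)+\tfrac{k+1}2\Delta x(k)-x^\star\bigr\|^2\le\tfrac12\|x(0)-x^\star\|^2 .$$
Since $\mathcal Y^N$ has diameter at most $2\sqrt N$, it follows that
$$\Psi(x(k))-\Psi^\star\le8N/k^2,\qquad\|\Delta x(k)\|\le8\sqrt N/k. \tag{3}$$

## III. CONVERGENCE ANALYSIS

**Theorem 1.** *Consider algorithm (1) under Assumptions 1 and 2, and let $0<\epsilon\le1$.*

*(a) For every $\delta\in(0,1/2)$, there are constants $\ell,c_*>0$ and $(\ell,1/2)$-expanders with arbitrarily large $N$ that have the following property. For every admissible tuning and every $k_0\ge1$, some instance satisfies*
$$\sup_{k\ge k_0}\ \max_i\ \operatorname{gap}(x_i(k))\ \ge\ c_*\min\bigl\{1,\ N^{1/2-\delta}/k_0\bigr\}.$$
*In this instance, $\mathcal Y$ is a polytope with $d\le4$, all nodes start at the origin, and the costs are linear on a ball containing all query points. In particular,*
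$$K(\epsilon)\ge c_*N^{1/2-\delta}/\epsilon\qquad\text{for all }\epsilon<c_* .$$

*(b) For all $\ell,\lambda>0$, there are $\delta',C>0$ such that $K(\epsilon)\le CN^{1/2-\delta'}/\epsilon$ on every $(\ell,\lambda)$-expander.*

*(c) On every graph, some admissible tuning ensures $\frac1N\sum_i\operatorname{gap}(x_i(k))\le\epsilon$ for all instances and all $k\ge18\sqrt{2\lambda_N/\lambda_2}\,/\epsilon$.*

*(d) Suppose that every $\beta_k$ is replaced by zero. On an $(\ell,\lambda)$-expander, some admissible tuning then ensures $\max_i\operatorname{gap}(x_i(k))\le\epsilon$ for all instances and all $k\ge C(\log N)/\epsilon^2$, where $C=C(\ell,\lambda)$.*

Parts (a) and (b) are the contribution of this paper. Parts (c) and (d) follow from familiar arguments (compare [6] and [4]), and we include them to locate the slowdown. It disappears if the error is averaged over nodes, as in the simulations of [1]. It drops to a logarithm if momentum is removed.

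*Proof of parts (b)–(d):* We use the tuning of Section II-C. In this proof, constants hidden in $O(\cdot)$ depend only on $\ell$ and $\lambda$.

**Average error.** Let $\bar x(k)$ be the average of the estimates, and let $r(k)^2=\frac1N\sum_i\|x_i(k)-\bar x(k)\|^2$. Lipschitz continuity and (3) give
$$\alpha\operatorname{gap}(\bar x(k))+\frac\gamma2r(k)^2\le\frac8{k^2}+\alpha\, r(k).$$
Using $\alpha r\le\gamma r^2/4+\alpha^2/\gamma$, we obtain
$$\operatorname{gap}(\bar x(k))\le\frac8{\alpha k^2}+\frac\alpha\gamma,\qquad r(k)\le\frac6{k\sqrt\gamma}+\frac{2\alpha}\gamma. \tag{4}$$
The average gap is at most the sum of these two bounds. Taking $\alpha=\gamma\epsilon/6$ proves (c).

**Error at one node.** Fix a node $j$. Let $\mathcal B$ be the set of nodes within distance $R=\lfloor\ln N/(2\ln(\ell+1))\rfloor$ of $j$, so that $|\mathcal B|\le\sqrt N\le N/2$. Fix $k\ge2R+2$, and put $o=\bar x(k-R)\in\mathcal Y$.

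Let $\Phi$ be the function obtained from $\Psi$ by freezing all nodes outside $\mathcal B$ at $o$. Every vector $u$ supported on $\mathcal B$ satisfies $u^\top\mathcal Lu\ge\lambda_2\|u\|^2/2$. Hence $\Phi$ is strongly convex with modulus $\gamma'=\gamma/2$.

Run Nesterov's method on $\Phi$ from time $k-R$, with the coefficients $\beta_t$ and the true values at times $k-R-1$ and $k-R$. Information travels one edge per iteration, so this run produces the true $x_j(k)$.

Let $x^\circ$ minimize $\Phi$ over $\mathcal Y^{\mathcal B}$. Consider one step $x\to x^+$ of this run, and put $D=\|x-x^\circ\|$ and $\theta=\gamma'^2/16$. Inequality (2) with $x'=(1-\theta)x+\theta x^\circ$ gives
$$\begin{aligned}\Phi(x^+)-\Phi(x^\circ)+\tfrac12\|\Delta x^+\|^2\le{}&(1-\theta)\bigl(\Phi(x)-\Phi(x^\circ)\bigr)+\tfrac{1-\gamma'}2\|\Delta x\|^2\\&+\theta D\bigl(\|\Delta x\|+\|\Delta x^+\|\bigr).\end{aligned}$$
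Now use $\theta Ds\le\gamma's^2/8+2\theta^2D^2/\gamma'$ and $D^2\le2(\Phi(x)-\Phi(x^\circ))/\gamma'$. It follows that
$$E=\Phi(x)-\Phi(x^\circ)+\bigl(\tfrac12-\tfrac{\gamma'}8\bigr)\|\Delta x\|^2$$
contracts by the factor $1-\theta/2$ at each step.

Let $\mathbf o=(o,\dots,o)$. For feasible $x$ at distance $s$ from $\mathbf o$,
$$-\alpha N^{1/4}s+\gamma's^2/2\ \le\ \Phi(x)-\Phi(\mathbf o)\ \le\ \alpha N^{1/4}s+s^2/4 .$$
Thus $\|x^\circ-\mathbf o\|=O(\alpha N^{1/4})$. By (3) and (4), the initial value of $E$ is $O(N(\alpha+1/k)^2)$. Therefore
$$\|x_j(k)-o\|=O\Bigl(\alpha N^{1/4}+(1-\theta/2)^{R/2}\sqrt N\,(\alpha+1/k)\Bigr)=O\bigl(N^{1/2-\delta'}(\alpha+1/k)\bigr)$$
for some $\delta'=\delta'(\ell,\lambda)\in(0,1/4]$. Adding the bound (4) for $o$, we get
$$\operatorname{gap}(x_j(k))=O\Bigl(\frac1{\alpha k^2}+N^{1/2-\delta'}\Bigl(\alpha+\frac1k\Bigr)\Bigr).$$
Taking $\alpha$ to be a small constant multiple of $\epsilon/N^{1/2-\delta'}$ proves (b).

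**The method without momentum.** The projected gradient bound $\Psi(x(k))-\Psi^\star\le2N/k$, which follows from (2), gives
$$\operatorname{gap}(x_j(k))\le\frac2{\alpha k}+2\max_i\|x_i(k)-\bar x(k)\| .$$
The point $\sum_jW_{ij}x_j(k-1)$ lies in $\mathcal Y$. Only the component of the gradient parallel to the affine hull of $\mathcal Y$ affects the projection, and this component has norm at most one. So $x_i(k)$ is within $\alpha$ of that point. Also,
$$\|W^t-\mathbf 1\mathbf 1^\top/N\|_\infty\le\min\{2,\sqrt N(1-\gamma)^t\}.$$
Summing over $t$ gives $\max_i\|x_i(k)-\bar x(k)\|\le\sqrt N(1-\gamma)^k+O(\alpha\log N)$. Taking $\alpha$ to be a small constant multiple of $\epsilon/\log N$ proves (d). ∎

**Remark.** Part (a) concerns the guarantee of [1], which must hold at all iterations after $k_0$. If the nodes agree to stop (1) and then perform $O(\gamma^{-1}\log(N/\epsilon))$ rounds of plain averaging, (4) shows that they avoid the polynomial factor. The instance in (a) depends on the tuning and on $k_0$. The degree $\ell$ is large, and we have not optimized it or $c_*$.

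## IV. WORST-CASE EXAMPLE

This section proves Theorem 1(a). We first construct the graph and show that it concentrates a clipped wave (Lemmas 1 and 2). We then launch the wave with a time-varying lower bound on one coordinate (Lemma 3). Finally, we realize this lower bound inside a fixed polytope, using two further coordinates that keep time (Lemma 4).

**Setup.** Let $m$ be an integer larger than a suitable absolute constant, and let $n\ge m^2$ be a multiple of $m$. From now on, constants hidden in $O(\cdot)$ are absolute. Put
$$\kappa=(\ln2)/m,\qquad\mu=m^{-2/3}.$$
The graph has levels $r=0,\dots,n$ of sizes
$$N_r=m^3\,2^{\lfloor r/m\rfloor}\bigl\lfloor m^22^{(r\bmod m)/m}\bigr\rfloor=m^5e^{\kappa r}\bigl(1-O(\mu^3)\bigr).$$
In particular, $N_0=m^5$, $N_n=m^5e^{\kappa n}$, and $N\le2mN_n$.

For $r<n$, we can write $N_{r+1}/N_r=a'/a$ with integers $a,a'\in[m^2,2m^2]$ that depend only on $m$ and $r\bmod m$. Set $p_r=\lfloor m^4/a\rfloor a'$ and $q_{r+1}=\lfloor m^4/a\rfloor a$. Then
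$$N_rp_r=N_{r+1}q_{r+1},\qquad p_r=m^4\bigl(1+\kappa+O(\mu^3)\bigr),\qquad q_{r+1}=m^4\bigl(1+O(\mu^3)\bigr). \tag{5}$$
Number the nodes of each level from zero. Join node $i$ of level $r$ to nodes $ip_r,\dots,ip_r+p_r-1$ of level $r+1$, modulo $N_{r+1}$. Each node of level $r+1$ then has $q_{r+1}$ neighbors in level $r$. Put $p_n=q_0=0$.

Make level $0$ a clique. On each other level, place a simple $4$-regular graph with $\lambda_2\ge1/2$. Such graphs exist in all large sizes, since a random $4$-regular graph has second adjacency eigenvalue at most $2\sqrt3+o(1)$ with high probability [15]. The largest degree $\ell$ depends only on $m$, and $m^5\le\ell\le2m^5$.

Call a vector *radial* if it is constant on each level, and write $x_r$ for its value on level $r$. For such a vector,
$$(\mathcal Lx)_r=p_r(x_r-x_{r+1})+q_r(x_r-x_{r-1}).$$

**Lemma 1.** *The graph is an $(\ell,1/2)$-expander.*

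*Proof:* The Laplacian preserves the radial vectors and their orthogonal complement. On the complement, the edges inside levels give $x^\top\mathcal Lx\ge\|x\|^2/2$. For radial $x$,
$$\sqrt{N_r}\,|x_r-x_n|\le\sum_{l=r}^{n-1}2e^{-\kappa(l-r)/2}\sqrt{N_l}\,|x_{l+1}-x_l| .$$
Young's convolution inequality and (5) give
$$\|x-x_n\mathbf 1\|^2\le O(m^2)\sum_lN_l(x_{l+1}-x_l)^2\le x^\top\mathcal Lx .$$
If $x\perp\mathbf 1$, the left side is at least $\|x\|^2$. ∎

Now fix an admissible tuning. Let $v$ be the indicator vector of level $n$, and define
$$c=m^2\sqrt w,\qquad T=\lceil2n/c\rceil,\qquad\eta=c\mu^2,\qquad Q=\sqrt{N_n/N_0}=e^{\kappa n/2}.$$
Since $w\ell\le1$, we have $c^2\le1/m$ and $cT\le3n$. The number $c$ plays the role of the wave speed.

### A. Concentration of a clipped wave

**Lemma 2.** *Let $t_*\ge mT$. Suppose that $z(t_*)=b\mathbf 1$ and $\Delta z(t_*)=b'\mathbf 1+v$ with $b,b'\ge0$, and that*
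$$z(t+1)=\max\{0,\ W\hat z(t)\}\qquad\text{for }t\ge t_* .$$
*Then $z_0(t)\ge TQe^{-O(\mu^2n)}$ for some $t\in[t_*,t_*+T]$.*

*Proof:* Count time from $t_*$, keeping the original momentum coefficients. They lie in $[1-\eta,1]$, because $3/(mT)\le\eta$.

Let $b(t)$ solve $b(t+1)=\hat b(t)$ with $b(0)=b$ and $\Delta b(0)=b'$. This sequence is nonnegative and nondecreasing. The radial vector $e(t)=z(t)-b(t)\mathbf 1$ satisfies $e(0)=0$, $\Delta e(0)=v$, and
$$e(t+1)=W\hat e(t)+F(t+1),\qquad F(t+1)\ge0,\qquad F_r(t+1)\,\Delta e_r(t+1)\le0. \tag{6}$$
The last inequality holds because $F_r(t+1)>0$ implies $z_r(t+1)=0\le z_r(t)$.

**The wave cannot arrive early.** For $\rho\in\{0,2\mu\}$, let $\omega_r=e^{-2\rho r}$, and define
$$\langle x,x'\rangle_\omega=\sum_r\omega_rN_rx_rx'_r,\qquad[x,x']=w\sum_{r<n}\omega_{r+1}N_rp_r(x_{r+1}-x_r)(x'_{r+1}-x'_r).$$
Write $\|x\|_\omega$ and $[x]$ for the associated norm and seminorm. Since $2w(p_r+q_r)\le1$, we have $[x]\le\|x\|_\omega$.

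Put $u=\Delta e(t+1)$ and $u'=\hat e(t)-e(t)$. Then $u-u'=-w\mathcal L\hat e(t)+F(t+1)$. Summation by parts, (6), and the Cauchy–Schwarz inequality give
$$\begin{aligned}\langle u,u-u'\rangle_\omega&\le-[u,\hat e(t)]+w\sum_{r<n}(\omega_r-\omega_{r+1})N_rp_ru_r\bigl(\hat e_{r+1}(t)-\hat e_r(t)\bigr)\\&\le-[u,\hat e(t)]+\varphi\,\|u\|_\omega\,[\hat e(t)],\end{aligned}$$
where $\varphi=2\sqrt{w\max_rp_r}\,\sinh\rho=2c\rho(1+O(\mu))$. We substitute the relations
$$\begin{aligned}2\langle u,u-u'\rangle_\omega&=\|u\|_\omega^2-\|u'\|_\omega^2+\|u-u'\|_\omega^2,\\2[u,\hat e(t)]&=[e(t+1)]^2-[e(t)]^2-[u-u']^2+[u']^2,\\2\varphi\|u\|_\omega[\hat e(t)]&\le(\varphi+\varphi^2)\|u\|_\omega^2+\varphi[e(t)]^2+[u']^2,\end{aligned}$$
and obtain
$$(1-\varphi-\varphi^2)\|\Delta e(t+1)\|_\omega^2+[e(t+1)]^2\le\|\Delta e(t)\|_\omega^2+(1+\varphi)[e(t)]^2 .$$
So the left side grows by at most the factor $(1-\varphi-\varphi^2)^{-1}$ per step. Hence
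$$\|\Delta e(t)\|_\omega^2\le N_ne^{-2\rho n}(1-\varphi-\varphi^2)^{-t}.$$
For $\rho=0$, this gives
$$\|\Delta e(t)\|^2\le N_n. \tag{7}$$
For $\rho=2\mu$, we keep only level $0$ and sum the increments. This gives
$$\hat e_0(t)\le TQ\exp\bigl(2\mu(ct-n)+O(\mu^2n)\bigr),\qquad0\le t<T. \tag{8}$$

**A positive test vector.** Define a radial vector $\psi$ by $\psi_n=1$ and
$$q_r(\psi_{r-1}-\psi_r)=p_r(\psi_r-\psi_{r+1})+m^4\mu^2\psi_r,\qquad r=n,\dots,1 .$$
Let $\xi=\mu+\kappa/2+C_1\mu^2$. We claim that $1\le\psi_{r-1}/\psi_r\le1+\xi$. By downward induction, it suffices that $p_r\xi/(1+\xi)+m^4\mu^2\le q_r\xi$. As long as $\xi\le2\mu$, (5) bounds the left side minus the right side, divided by $m^4$, by
$$\mu^2+\kappa\xi-\xi^2+O(\mu^3)\le-2C_1\mu^3+O(\mu^3).$$
Choose the absolute constant $C_1$ to make this negative, and take $m$ large enough that $\xi\le1.1\mu$. This proves the claim, and so
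$$\psi_0\le e^{\xi n}=Qe^{\mu n+C_1\mu^2n}. \tag{9}$$

Put $s=c\mu$. By construction, $(W\psi)_r=(1+s^2)\psi_r$ for $r\ge1$. On level $0$,
$$(W\psi)_0=(1+s^2)\psi_0-\chi,\qquad0<\chi=s^2\psi_0+wp_0(\psi_0-\psi_1)\le c^2\psi_0 .$$
Let $a(t)=\psi^\top e(t)$. Since $\psi$ and $F$ are nonnegative, (6) gives
$$a(t+1)\ge(1+s^2)\,\hat a(t)-N_0\chi\,\hat e_0(t). \tag{10}$$
Thus we need not know where or when clipping occurs.

**The wave must arrive.** Let $J(t)=\Delta a(t)+s\,a(t)$. Initially, $a(0)=0$ and $J(0)=\Delta a(0)=N_n$. Suppose that $a(t)\ge0$, $\Delta a(t)\ge0$, and
$$N_0\chi\,\hat e_0(t)\le\eta J(t). \tag{11}$$
Then (10) yields
$$\Delta a(t+1)\ge s^2a(t)+(1-\eta)\Delta a(t)-\eta J(t)\ge(s-\eta)J(t)\ge0,$$
and hence
$$J(t+1)=(1+s)\Delta a(t+1)+s\,a(t)\ge(1+s)(1-2\eta)J(t)\ge e^{s(1-4\mu)}J(t).$$
If (11) held for all $t<T$, we would get $J(T)\ge N_ne^{1.9\mu n}$. But (7) and (9) give
$$J(T)\le(1+sT)\,\psi_0\sqrt{NN_n}\le(1+3\mu n)\sqrt{2m}\,e^{1.1\mu n}N_n .$$
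This is a contradiction, since $\mu n\ge m^{4/3}$.

Let $t<T$ be the first time at which (11) fails. Then
$$\hat e_0(t)\ge\frac{\eta N_ne^{s(1-4\mu)t}}{N_0c^2\psi_0}\ge TQ\exp\bigl(\mu(ct-n)-O(\mu^2n)\bigr). \tag{12}$$
Here we used (9) and $\mu^2/c\ge T\mu^2/(3n)\ge Te^{-\mu^2n}$, which holds because $\mu^2\ge n^{-2/3}$.

Comparing (12) with (8) shows that $\mu(ct-n)\ge-O(\mu^2n)$. So (12) gives $\hat e_0(t)\ge TQe^{-O(\mu^2n)}$. Finally, $t\ge1$ because $\hat e_0(0)=0$, and therefore $\hat e_0(t)\le\hat z_0(t)\le2z_0(t)$. ∎

### B. Launching the wave

Fix an integer $k\ge mT$, and put
$$M=\lfloor k/m\rfloor\ge T,\qquad t_l=k+5l,\qquad\vartheta_l=3^{\,l-M}\qquad(0\le l\le M).$$
The next lemma produces the initial state of Lemma 2 from an exponentially small difference between the private costs.

**Lemma 3.** *There are an absolute constant $A\ge20$, a radial vector $g$ with $0\le\alpha_kg\le2\vartheta_0\mathbf 1$, and numbers $\zeta_t\ge0$ with the following properties. We have $\zeta_{t_l}\le12A\vartheta_l$, and $\zeta_t=0$ at all other times. Define $z(0)=0$ and*
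$$z(t)=\max\{\zeta_t\mathbf 1,\ W\hat z(t-1)-\alpha_tg\}=:W\hat z(t-1)-\alpha_tg+F(t). \tag{13}$$
*Then:*

1. *$\|F(t_l)\|_\infty\le2A\vartheta_l$ for all $l$;*
2. *$\|z(t)\|_\infty\le13A$ for all $t\le t_M$;*
3. *$z(t_M)=b\mathbf 1$ and $\Delta z(t_M)=b'\mathbf 1+v$ for some $b,b'\ge0$.*

*Proof:* Let $g^\circ$ be a radial vector, to be chosen. Set $e(t)=0$ for $t<k$ and for $t\in\{t_0,\dots,t_M\}$. At the other times before $t_M$, set
$$e(t)=W\hat e(t-1)-(\alpha_t/\alpha_k)\,g^\circ .$$
The vectors $a_l=e(t_l-1)$ satisfy $a_0=0$ and
$$a_{l+1}=-D_la_l-B_lg^\circ$$
for linear maps $D_l,B_l$ on the radial vectors.

If $W=I$, $\beta_t=1$, and $\alpha_t=\alpha_k$, these maps equal $4I$ and $10I$. In our setting, $\|W-I\|_\infty=O(1/m)$ on radial vectors. Also, $\beta_t$ and $\alpha_t/\alpha_k$ are $1-O(1/m)$ for $k\le t\le t_M$. Thus, for large $m$,
$$\|D_l^{-1}\|_\infty\le\tfrac13,\qquad\|B_l-10I\|_\infty\le1 .$$

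Solve the recursion backward from $a_M=-v$. This gives $a_l=a'_l+R_lg^\circ$, where $a'_l$ and $R_l$ do not depend on $g^\circ$, and
$$\|a'_l\|_\infty\le\vartheta_l,\qquad\|R_l\|_\infty\le11/2 .$$
The requirement $a_0=0$ becomes $(B_0+R_1)g^\circ=-a'_1$. This equation has a solution with $\|g^\circ\|_\infty\le\vartheta_1/3.5\le\vartheta_0$, which we now fix.

We have $\|a_l\|_\infty\le7\vartheta_l$, and each cycle has five steps. So there is an absolute constant $A\ge20$ such that, up to time $t_M$,
$$\|e(t)\|_\infty\le\tfrac A2\vartheta_l\quad(t_l\le t<t_l+5),\qquad\Bigl\|W\hat e(t_l-1)-\frac{\alpha_{t_l}}{\alpha_k}g^\circ\Bigr\|_\infty\le A\vartheta_l. \tag{14}$$

We now add a common motion that makes every reset an upward push. Let $g=(g^\circ+\vartheta_0\mathbf 1)/\alpha_k$. Set $b(t)=0$ for $t<k$, and for $k\le t\le t_M$ set
$$b(t)=\hat b(t-1)-\frac{\alpha_t}{\alpha_k}\vartheta_0+\begin{cases}A\vartheta_l,&t=t_l,\\0,&\text{otherwise.}\end{cases}$$
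By induction on $l$, for $t_l\le t<t_l+5$ and $t\le t_M$,
$$\tfrac A2\vartheta_l\le\Delta b(t)\le\tfrac{3A}2\vartheta_l,\qquad\tfrac A2\vartheta_l\le b(t)\le12A\vartheta_l .$$
Indeed, $\Delta b(t)$ is at least $0.9A\vartheta_l-5\vartheta_0$ and at most the sum of the pushes so far.

Put $\zeta_{t_l}=b(t_l)$. We check that $z=b\mathbf 1+e$ solves (13) up to time $t_M$. Before time $k$, both sides vanish because $g\ge0$. Between resets, $z$ follows the linear recursion, and $z\ge0$ by (14). At time $t_l$, we have $z=\zeta_{t_l}\mathbf 1$, and (14) gives $0\le F(t_l)\le2A\vartheta_l\mathbf 1$. Properties 1–3 follow, since $e(t_M)=0$ and $\Delta e(t_M)=v$. ∎

### C. Keeping time with a convex path

Let $a_*=1/(8k^2\alpha_k)$.

**Lemma 4.** *There are points $P(t)\in[0,\frac12]\times[0,\frac14]$, $0\le t\le2k$, with $P(0)=0$, such that the vectors*
$$\nu_t=\hat P(t-1)+\alpha_t(a_*,0)-P(t),\qquad1\le t\le2k,$$
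*satisfy $\nu_t^\top(P(t')-P(t))\le0$ for all $t'$. Moreover, for an absolute constant $c_0>0$,*
$$\nu_{t_l}^\top\bigl(P(t')-P(t_l)\bigr)\le-c_0\vartheta_l^2/k^2\qquad\text{for all }t'\ne t_l. \tag{15}$$

*Proof:* Define slopes $\sigma_t$ by $\sigma_0=0$, with $\Delta\sigma_t=\vartheta_l/6$ for $t\in\{t_l,t_l+1\}$ and $\Delta\sigma_t=0$ otherwise. Then $0\le\sigma_t\le1/2$. Put $\bar\sigma_t=(\sigma_t+\sigma_{t+1})/2$. Let $\Delta P(t)=U_t\,(1,\sigma_t)$, where $U_0=0$ and
$$U_t=\frac{\beta_{t-1}U_{t-1}(1+\sigma_{t-1}\bar\sigma_t)+a_*\alpha_t}{1+\sigma_t\bar\sigma_t}.$$
Substitution gives $\nu_t=\Lambda_t\,(\bar\sigma_t,-1)$, with
$$\Lambda_t=\frac{\beta_{t-1}U_{t-1}\Delta\sigma_t+a_*\alpha_t\sigma_t}{1+\sigma_t\bar\sigma_t}\ge\tfrac45U_t\,\Delta\sigma_t .$$

Induction shows that
$$(1-\sigma_t)\,a_*t\alpha_t/4\le U_t\le a_*t\alpha_t. \tag{16}$$
The upper bound uses $(t-1)\alpha_{t-1}\le t\alpha_t$ and $t\beta_{t-1}\le t-1$. The lower bound uses $\alpha_{t-1}\ge\alpha_t$, $(t-1)\beta_{t-1}\ge t-4$, and
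$$\frac{1+\sigma_{t-1}\bar\sigma_t}{1+\sigma_t\bar\sigma_t}\ge1-\Delta\sigma_t,\qquad\frac1{1+\sigma_t\bar\sigma_t}\ge1-\sigma_t .$$
By (16), $U_t\le1/(4k)$ for $t\le2k$, which places the points in the stated rectangle. Also, $U_t\ge1/(64k)$ for $k\le t\le2k$.

Finally,
$$\nu_t^\top\Delta P(t')=\Lambda_tU_{t'}(\bar\sigma_t-\sigma_{t'}).$$
This is nonnegative for $t'\le t$ and nonpositive for $t'>t$. For $t=t_l$ and $t'\in\{t,t+1\}$, its absolute value is at least $\frac25(64k)^{-2}(\vartheta_l/6)^2$. Summing over the increments proves both claims. ∎

### D. Proof of Theorem 1(a)

Given $k_0$, let $k=\max\{k_0,mT\}$. We specify linear costs. To make them coercive, add to each one half the squared distance to the ball of radius $3$. This term vanishes at every query point of (1).

**Small step sizes.** Suppose that $k^2\alpha_k<1/2$. Take $\mathcal Y=[0,1]$, $f_i(y)=-y$, and $x_i(0)=0$. As in (16), $\Delta x_i(t)\le t\alpha_t\le k\alpha_k$ for $t\le k$. So $x_i(k)\le1/2$ and $\operatorname{gap}(x_i(k))\ge1/2$. From now on, assume that $k^2\alpha_k\ge1/2$.

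**Choosing a node and a time.** Let $z$ be the sequence (13). Let $z^\circ$ be the sequence of Lemma 2 that agrees with $z$ at times $t_M-1$ and $t_M$. Since $\|W\|_\infty=1$ and $\|\alpha_tg\|_\infty\le2\vartheta_0$ for $t\ge k$, induction gives
$$\|z(t_M+l)-z^\circ(t_M+l)\|_\infty\le(3^l-1)\vartheta_0\le1,\qquad0\le l\le T .$$
Let $H(t)=\max\{13A,\ \max_{t'\le t}\|z(t')\|_\infty\}$. By Lemmas 2 and 3,
$$H(t_M)=13A,\qquad H(t_M+T)\ge TQe^{-O(\mu^2n)}-1 .$$
We have $\eta T\le3\mu^2n$, and $\kappa/\mu^2=m^{1/3}\ln2$ is large. Hence $H(t_M+T)>e^{\eta T}H(t_M)$.

There is therefore a last time $\tau\in(t_M,t_M+T]$ with $H(\tau)\ge e^\eta H(\tau-1)$. Note that $k<\tau\le2k$. Put $H^+=H(\tau)$ and $H^-=H(\tau-1)$. Since $H^+\ge e^{-\eta T}H(t_M+T)$, there is an absolute constant $C_2$ such that
$$H^+\ge T\Gamma,\qquad H^+-H^-\ge\eta H^+/2,\qquad\text{where }\Gamma=Qe^{-C_2\mu^2n}. \tag{17}$$
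Choose a node $j$ with $z_j(\tau)=H^+$.

**The instance.** Fix an absolute constant $c_1\in(0,1]$ with $24A^2c_1^2\le c_0$, and set
$$\theta=\min\{c_1/k,\ 1/(4H^+)\}.$$
Let $\mathcal C\subset\mathbb R^3$ be the convex hull of the points $(P(t),\theta\zeta_t)$, $0\le t\le2k$. Let $\mathcal Y$ consist of all $(P,Z,h)\in\mathbb R^2\times\mathbb R\times\mathbb R$ such that
$$(P,Z')\in\mathcal C\ \text{ for some }Z'\le Z,\qquad\max\{0,\ Z-\theta H^-\}\le h\le\tfrac14 .$$
This is a polytope. On it $0\le Z\le1/2$, so it lies in the unit ball. All nodes start at the origin, and their costs are
$$f_i(P,Z,h)=-a_*P_1+\theta g_iZ+\pi_ih,\qquad\pi_j=0,\quad\pi_i=\tfrac12\ \ (i\ne j).$$
Here $a_*\le1/4$. Also $0\le\theta g_i\le4k\,3^{-M}\le1/2$, because $k\le m(M+1)$ and $M\ge m$. So Assumption 1 holds.

If $(P,Z,h)\in\mathcal Y$ and $Z'$ is as above, then $Z'\le12A\theta\le\theta H^-$, and so $(P,Z',0)\in\mathcal Y$. Comparing the costs at these two points gives
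$$\operatorname{gap}(P,Z,h)\ge\frac{N-1}{2N}\,h\ge\frac h4. \tag{18}$$

**The trajectory before time $\tau$.** We show by induction that
$$x_i(t)=\bigl(P(t),\ \theta z_i(t),\ 0\bigr)\qquad\text{for all }i\text{ and all }t<\tau .$$
This point lies in $\mathcal Y$, since $\zeta_t\le z_i(t)\le H^-$. By the induction hypothesis, the argument of the projection in (1), minus this point, equals
$$\bigl(\nu_t,\ -\theta F_i(t),\ -\alpha_t\pi_i\bigr).$$
We must show that this vector is an outward normal to $\mathcal Y$ at the point. Since $h\ge0$ on $\mathcal Y$ and $F_i(t)\ge0$, it suffices to check, for every $t'$, that
$$\nu_t^\top\bigl(P(t')-P(t)\bigr)+\theta^2F_i(t)\bigl(z_i(t)-\zeta_{t'}\bigr)\le0. \tag{19}$$

The first term is nonpositive by Lemma 4. If $F_i(t)>0$, then $z_i(t)=\zeta_t$. So the second term can be positive only when $t=t_l\ne t'$ for some $l$. In that case, Lemma 3 bounds it by
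$$24A^2\theta^2\vartheta_l^2\le c_0\vartheta_l^2/k^2,$$
and (19) follows from (15).

**Turning the wave into cost.** At time $\tau$, node $j$ projects the point $(P(\tau)+\nu_\tau,\ \theta H^+,\ 0)$. Put $V=\theta(H^+-H^-)/2$. Then
$$x_j(\tau)=\bigl(P(\tau),\ \theta H^+-V,\ V\bigr).$$
Indeed, this point is feasible, and the residual is $(\nu_\tau,0,0)+V(0,1,-1)$. The first summand is normal by Lemma 4. The second is normal to the active constraint $Z-h\le\theta H^-$.

Let $h_i(t)$ be the last coordinate of $x_i(t)$, so that $\Delta h_j(\tau)=V$. Put $S=\lfloor(w\ell)^{-1/2}\rfloor\ge1$. Then
$$1/(3c\sqrt m)\le S\le T .$$
Let $h^*$ be the largest value of $h_i(t)$ over all nodes and all $\tau\le t<\tau+S$. We claim that
$$h^*\ge\theta H^+/m^2. \tag{20}$$

This is clear if $h^*=1/4$. Otherwise, increasing $h$ is a feasible direction at each of these iterates, so the projection does not lower this coordinate. Moreover, $\pi_j=0$ and $\hat h_i(t)\in[-h^*,2h^*]$. Therefore
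$$\Delta h_j(t+1)\ge\beta_t\,\Delta h_j(t)-3w\ell h^*,\qquad\tau\le t\le\tau+S-2 .$$
The product of these coefficients $\beta_t$ is at least $1-3S/k\ge1/2$. Hence $\Delta h_j(\tau+l)\ge V/2-3lw\ell h^*$ for $0\le l<S$. Summing, and using $S^2w\ell\le1$, gives $h^*\ge SV/2-3h^*/2$. By (17),
$$h^*\ge\frac{SV}5\ge\frac{\mu^2\,\theta H^+}{60\sqrt m},$$
which proves (20) for large $m$.

**The exponent.** We have $\Gamma=Q^{1-O(m^{-1/3})}$ and $Q^2\ge N/(2m^6)$. Given $\delta$, we can therefore fix $m$ so that $\Gamma\ge\max\{m,N^{1/2-\delta}\}$ for all large $n$. These choices do not depend on the tuning or on $k_0$. Since $k=\max\{k_0,mT\}$, (17) gives
$$H^+/k\ge\min\{1,\ N^{1/2-\delta}/k_0\}.$$
By (18) and (20), some node, at some iteration after $k_0$, has gap at least
$$\frac{\theta H^+}{4m^2}=\frac1{4m^2}\min\Bigl\{\frac{c_1H^+}k,\ \frac14\Bigr\}\ge\frac{c_1}{16m^2}\min\Bigl\{1,\ \frac{N^{1/2-\delta}}{k_0}\Bigr\}.$$
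This proves part (a), with $c_*=c_1/(16m^2)$. ∎

## V. CONCLUSION

We studied how the worst-node convergence time of the projected distributed Nesterov-like gradient algorithm depends on the number of nodes. On every family of bounded-degree expanders, the bound of [1] can be improved by some power of $N$. No fixed power works for all such families: under any admissible tuning, the time can be $\Omega(N^{1/2-\delta}/\epsilon)$ for small $\epsilon$, even with linear costs and a common starting point. On the same graphs, the time for the node-averaged error is independent of $N$, and the worst-node time without momentum is logarithmic in $N$. Our example uses four dimensions and large constant degrees. The corresponding exponents for scalar problems and for graphs of small degree remain open.
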